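# The Leverage Effect and the VIX: Risk Premia, Spanning and Optimal Rates at High Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The leverage effect is hard to measure from prices, and the VIX, which displays it clearly, contains an unknown risk premium. We study what such an index can nevertheless contribute. As a proxy it carries no guarantee. Under boundedness and nondegeneracy conditions, any positive Itô process is the squared VIX of a given price under some equivalent local martingale measure. As a regressor it can change the rate of convergence. Consider a price and other series that are continuous Itô processes with regular coefficients and nonsingular covariance, observed $n$ times on a fixed interval. If they span the shocks to a nondegenerate volatility process, a local regression estimates the leverage covariation and correlation at rate $n^{-1/3}$, or $n^{-1/6}$ under i.i.d. microstructure noise. The known rates from prices alone are $n^{-1/4}$ and $n^{-1/8}$. No pricing model, functional link or shrinking maturity is needed. Under spanning of order $k\ge2$ the rates become $n^{-k/(2k+2)}$ and $n^{-k/(4k+4)}$, which approach those of integrated volatility. Smooth Markov models with as many shocks as observed series are spanned to every order. We prove that these rates are minimax when the noise is absent or Gaussian, and we find the exact order of the cost of imperfect spanning for the covariation.

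**Key Words:** Leverage effect, VIX, variance risk premium, spanning, market microstructure noise, minimax rate, iterated integrals.

**JEL Classification:** C14, C22, C58, G13

## 1 Introduction

Stock returns and changes in volatility tend to move in opposite directions. This regularity, known since Black (1976) and Christie (1982) as the leverage effect, is hard to measure because volatility is latent. For the S&P 500, Aït-Sahalia, Fan and Li (2013) report a daily correlation of about $-0.26$ when volatility is estimated from high-frequency prices, and $-0.78$ when it is read from the VIX. They trace the first number to discretization, smoothing, estimation error and microstructure noise. They caution against the second, because a risk premium that moves with the price can distort it. One measurement is therefore imprecise, and the other may measure the wrong thing.

Later work has followed both routes. From $n$ prices, the covariation between returns and spot variance can be estimated at rate $n^{-1/4}$, or $n^{-1/8}$ under noise (Wang and Mykland (2014), Aït-Sahalia et al. (2017), Xiong et al. (2026)). The same rates hold for the volatility of volatility (Vetter (2015), Li et al. (2022)). Lower bounds of order $n^{-1/4}$ are due to Hoffmann (2002) and, for leverage, to Liu (2026).

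Faster rates have been obtained by making option prices reveal the spot variance. Kalnina and Xiu (2017) reach $n^{-1/2}$ when the index is a monotone function of it. Chong and Todorov (2024) let the option maturity tend to zero. Li and Xiu (2016) estimate parametric pricing relations. None of these devices applies to a thirty-day index whose risk premium depends on past returns in an unknown way.

We show that the index need not reveal the spot variance. It is enough that the observed series *span* its shocks, so that the variance can be hedged locally, with hedge ratios that are unknown and random. This is the sense in which options complete a market (Romano and Touzi (1997)). A risk premium can change the correlation between the VIX and returns while leaving the span of the two unchanged.

We first prove that absence of arbitrage alone does not tie the VIX to the spot variance (Theorem 1). We then regress local variance estimates on the observed series over short blocks, and compute the leverage effect from the fitted hedge ratios. For continuous Itô processes with regular coefficients and nonsingular covariance, Theorems 2 and 3 give the following rates.

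| Volatility shocks | Target | No noise | Fixed i.i.d. noise |
|---|---|---|---|
| Not spanned | covariation | $n^{-1/4}$ | $n^{-1/8}$ |
| Spanned | covariation, correlation | $n^{-1/3}$ | $n^{-1/6}$ |
| Spanned to order $k\ge2$ | covariation, correlation | $n^{-k/(2k+2)}$ | $n^{-k/(4k+4)}$ |

The statements on the correlation require a nondegenerate volatility of volatility. Theorem 4 shows that no entry can be improved. The last row holds for every $k$ in smooth Markov models with as many Brownian motions as observed series, whatever the dimension of the state. In those models the latency of volatility costs only an arbitrarily small power of $n$, although the model is unknown.

The estimator is a local polynomial regression (Fan and Gijbels (1996)) with iterated integrals in place of monomials. Regression on iterated integrals appears in Levin et al. (2013), and our higher-order condition is a moment version of the controlled paths of Gubinelli (2004). We treat noise by a variant of pre-averaging (Jacod et al. (2009)) and plug in local covariances as in Jacod and Rosenbaum (2013).

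Section 2 examines the VIX as a proxy. Section 3 defines the model and the estimators. Section 4 gives their rates, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Motivation: The VIX as a Proxy

Let $S=e^X$ be a continuous price with spot variance $\nu$. A *pricing measure* is a probability $Q$, equivalent to the physical measure $P$, under which $S$ is a local martingale. The squared VIX of maturity $\tau$ is

$$
I^Q_t=\frac1\tau E^Q_t\int_t^{t+\tau}\nu_s\,ds .
$$

**Theorem 1.** *Let $W$ be a three-dimensional Brownian motion. Let $S,\nu,I$ be positive processes on $[0,T+\tau]$ with constant initial values and*

$$
\frac{dS}{S}=\sqrt\nu\,(a_0dt+g_0dW),\qquad \frac{d\nu}{\nu}=a_1dt+g_1dW,\qquad \frac{dI}{I}=a_2dt+g_2dW .
$$

*Suppose that the $a_j$ and $g_j$ are bounded and progressively measurable, that $|g_0|=1$, and that the matrix with rows $g_0,g_1,g_2$ has a bounded inverse. Then there is a pricing measure $Q$ with $I^Q_t=I_t$ for all $t\le T$.*

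The leverage correlation is $g_0\cdot g_1/|g_1|$, the VIX correlation is $g_0\cdot g_2/|g_2|$, and $g_2$ can be chosen freely. So the second correlation does not even determine the sign of the first. The required premium may be large, and we do not claim that it is plausible.

Joslin et al. (2011) have an irrelevance result of the same spirit for Gaussian term structures. Papanicolaou (2022) studies the different problem of recovering a Markov volatility function from risk-neutral VIX dynamics.

The distortion does not need a third shock. Let $B,W$ be independent Brownian motions, $\kappa,\gamma_0>0$ and $|\rho|<1$, and let

$$
\begin{aligned}
dX&=-\tfrac12\nu\,dt+\sqrt\nu\,dB,\qquad dY=-\kappa Y\,dt+dB,\\
d\log\nu&=-\kappa\log\nu\,dt+\gamma_0\big(\rho\,dB+\sqrt{1-\rho^2}\,dW\big).
\end{aligned}\tag{1}
$$

Here $Y$ is a moving average of past return shocks. Let $Q_\lambda$ change the drift of $W$ so as to add $\lambda Y$ to the drift of $\log \nu$.

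**Proposition 1.** *In model (1), the expected time average of the instantaneous correlation between $X$ and $I^{Q_\lambda}$ takes every value in $(-1,1)$ as $\lambda$ varies. For every $\lambda$, the diffusion matrix of $(X,I^{Q_\lambda})$ is invertible and is a smooth function of $(\log\nu,Y)$.*

The last property is what our estimator uses.

## 3 Data Generating Process and Estimators

### 3.1 Stochastic Volatility Model

On $[0,1]$, let $Z=(Z^1,\dots,Z^d)^\top$ consist of the log-price $Z^1=X$ and $d-1$ other series, such as volatility indices. With $W$ a multidimensional Brownian motion and progressively measurable coefficients, assume

$$
dZ_t=b_tdt+\sigma_tdW_t,\qquad c_t=\sigma_t\sigma_t^\top,\qquad \nu_t=c_t^{11},\qquad d\nu_t=a_tdt+\gamma_tdW_t .
$$

The hedge ratio and the unspanned loading of the variance are

$$
\beta_t=c_t^{-1}\sigma_t\gamma_t^\top,\qquad \zeta_t=\gamma_t-\beta_t^\top\sigma_t ,
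$$

so that $\sigma_t\zeta_t^\top=0$. Volatility is *spanned* if $\zeta=0$. This is automatic when $c$ is nonsingular and $W$ has dimension $d$. A risk premium with a shock of its own calls for one more observed series.

Our targets are the leverage covariation, the volatility of volatility and the average leverage correlation:

$$
L=[X,\nu]_1,\qquad \Gamma=[\nu,\nu]_1,\qquad \bar\rho=\int_0^1\frac{(c_t\beta_t)^1}{\sqrt{\nu_t}\,|\gamma_t|}\,dt .
$$

In the Heston model and in (1), $\bar\rho=\rho$.

For a random variable, $V=O(x)$ means that $\|V\|_p\le K_px$ for every $p\ge1$, uniformly in all time indices. The constants $K_p$ in the assumptions define a class of models. The constants in the theorems depend only on these, the dimensions and $k$.

**Assumption 1.** The variables $b_t,\sigma_t,c_t^{-1},a_t,\gamma_t$ are $O(1)$. For $u\le t$, $\sigma_t-\sigma_u$ and $\gamma_t-\gamma_u$ are $O(\sqrt{t-u})$.

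**Assumption 2($\eta$).** Here $0\le\eta\le1$ and $\zeta_t=O(\eta)$. The increments $a_t-a_u$ and $b_t-b_u$ are $O(\sqrt{t-u})$. For each entry $V$ of $\sigma$ and $\gamma$ there is an $\mathcal F_u$-measurable $V'_u=O(1)$ such that $V_t-V_u=V'_u(W_t-W_u)+O(t-u)$.

Assumption 2(1) imposes no spanning. It is a moment form of the usual requirement that the coefficients be Itô processes themselves.

For higher orders, put $Z^0_t=t$ and consider words $\alpha$ in the letters $0,\dots,d$. The weight $|\alpha|$ counts each zero twice and every other letter once. Define the Stratonovich integrals

$$
J_\emptyset=1,\qquad J_{\alpha j}(u,t)=\int_u^tJ_\alpha(u,v)\circ dZ^j_v .
$$

**Assumption 3($k$).** We have $\zeta=0$, and there are $\mathcal F_u$-measurable $\nu_\alpha(u)=O(1)$ such that, for $u\le t$ and $1\le j\le d$,

$$
\begin{aligned}
\nu_t&=\sum_{|\alpha|\le k}\nu_\alpha(u)J_\alpha(u,t)+O\big((t-u)^{(k+1)/2}\big),\\
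\beta^j_t&=\sum_{|\alpha|\le k-1}\nu_{\alpha j}(u)J_\alpha(u,t)+O\big((t-u)^{k/2}\big).
\end{aligned}
$$

We call this *spanning of order $k$*. The path of $\nu$ remains as irregular as a Brownian path, but it is smooth relative to the observed paths.

### 3.2 Sampling and Estimators

We observe $Z_{l/n}+\epsilon_l$ for $l=1,\dots,n$. The noise vectors are i.i.d., centered, independent of $\mathcal F$, and $O(\sigma_\epsilon)$. The level $\sigma_\epsilon\in[0,1]$ may depend on $n$, and its order is taken as known. Put

$$
m=\max\{1,\lceil\sigma_\epsilon\sqrt n\rceil\},\qquad \delta=4m/n .
$$

Thus $\delta\asymp n^{-1}$ without noise and $\delta\asymp n^{-1/2}$ with fixed noise. In both cases $\sqrt\delta$ is the familiar rate for integrated volatility.

*Cells.* Divide the sample into cells of $4m$ observations, discarding an incomplete last cell. For a cell with observations $z_1,\dots,z_{4m}$, let $\bar Z$ be their mean and set

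$$
U=\frac1m\sum_{l=1}^m(z_{2m+2l-1}-z_{2l-1}),\qquad U'=\frac1m\sum_{l=1}^m(z_{2m+2l}-z_{2l}),
$$

$$
\hat c=\frac{UU'^\top+U'U^\top}{2\omega},\qquad \omega=\frac{4m^2-1}{3mn}.
$$

Group consecutive cells into windows of length $\asymp\sqrt\delta$. Let $\tilde c_t$ be the average of $\hat c$ over the window containing $t$.

*Regressors.* Separately, group the cells into blocks of length $\asymp h$. Unequal lengths affect only constants, so we write a block as $[u,u+h]$. It has $M=h/\delta$ cells $(t_{i-1},t_i]$, where $t_i=u+i\delta$. Put $\bar Z^0_i=t_i$, $\hat J_\emptyset=1$ and

$$
\hat J_{\alpha j}(i)=\sum_{l=2}^{i-1}\Big\{\hat J_\alpha(l-1)\,(\bar Z^j_l-\bar Z^j_{l-1})+\frac\delta2\,\hat J_{\alpha'}(l-1)\,\hat c_l^{\,j'j}\Big\}. \tag{2}
$$

The second term is present only when $\alpha=\alpha'j'$ with $j',j\ge1$. Let $\hat\phi(i)=(h^{-|\alpha|/2}\hat J_\alpha(i))_{|\alpha|\le k}$.

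*Regression of order $k$.* On each block compute

$$
\hat G=\frac1M\sum_{i=1}^M\hat\phi(i)\hat\phi(i)^\top,\qquad \hat\theta=(\hat G+\delta\,\mathrm{Id})^{-1}\frac1M\sum_{i=1}^M\hat\phi(i)\,\hat c_i^{11}.
$$

For $t$ in cell $i$, put

$$
\hat\nu_t=\hat\theta^\top\hat\phi(i),\qquad \hat\beta^j_t=h^{-1/2}\sum_{|\alpha|\le k-1}\hat\theta_{\alpha j}\hat\phi_\alpha(i).
$$

For $k=1$ this is a linear regression of local variance estimates on a constant and the lagged levels of the observed series.

*Estimators.* Define $\hat L$, $\hat\Gamma$ and $\hat\rho$ as $\int F(\tilde c_t,\hat\beta_t)dt$, with $F$ equal to

$$
F_L=(c\beta)^1,\qquad F_\Gamma=\beta^\top c\beta,\qquad F_\rho=\frac{F_L}{\sqrt{c^{11}F_\Gamma}} .
$$

We truncate $F_\rho$ to $[-1,1]$ and set it to zero where the radicand is not positive.

## 4 Rates in Estimation of the Leverage Effect

### 4.1 Linear Regression: The Gain from Spanning

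**Theorem 2.** *Suppose Assumptions 1 and 2($\eta$) hold. Take $k=1$ and $h\asymp\min\{\delta^{1/3},\sqrt\delta/\eta\}$. Then*

$$
\hat L-L=O\big(\delta^{1/3}+\eta^{1/2}\delta^{1/4}\big).
$$

*If $\eta=0$, then $\hat\Gamma-\Gamma$ and $\hat\nu_t-\nu_t$ are $O(\delta^{1/3})$. If in addition $1/|\gamma_t|=O(1)$, then $\hat\rho-\bar\rho=O(\delta^{1/3})$.*

In the natural estimator studied by Aït-Sahalia, Fan and Li (2013), the error in estimated volatility inflates the denominator of a correlation. Here that error is in the response of a regression, where it does not attenuate the slope. Its contribution, averaged over blocks, is $\sqrt{\delta/h}$. An unspanned shock contributes $\eta\sqrt h$ and forces the blocks to be short. Without that shock the blocks can be longer.

For $L$, spanning need not be known in advance. Let $\hat L_h$ be the estimator with $k=1$, for $h$ in the grid $\{2^j\sqrt\delta\le\delta^{1/3}:j\ge0\}$. Let $\hat h$ be the largest grid point such that $|\hat L_{\hat h}-\hat L_h|\le\sqrt{\delta/h}\,\log n$ for all smaller grid points $h$.

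**Corollary 1.** *Under Assumptions 1 and 2($\eta$), with probability tending to one uniformly in the model and in $\eta$,*

$$
|\hat L_{\hat h}-L|\le C\big(\delta^{1/3}+\eta^{1/2}\delta^{1/4}\big)\log n .
$$

### 4.2 Higher Orders: Approaching the Rate of Integrated Volatility

**Theorem 3.** *Suppose Assumptions 1 and 3($k$) hold with $k\ge2$. Use the regression of order $k$ with $h\asymp\delta^{1/(k+1)}$. Then $\hat L-L$, $\hat\Gamma-\Gamma$ and $\hat\nu_t-\nu_t$ are*

$$
O\big(\delta^{k/(2k+2)}\big).
$$

*So is $\hat\rho-\bar\rho$, provided that $1/|\gamma_t|=O(1)$.*

**Corollary 2.** *(i) Suppose Assumption 1 holds and $\nu=f(Y)$, where $dY=\sum_{j=0}^dA_j(Y)\circ dZ^j$, and $f,A_j$ are bounded with bounded derivatives of all orders. Then Assumption 3($k$) holds for every $k$.*

*(ii) Suppose $W$ has dimension $d$ and*

$$
dY=\mu(Y)dt+\Sigma(Y)dW,\qquad dZ=b(Y)dt+\sigma(Y)dW .
$$

*Suppose $Y$ starts at a fixed point and stays in an open subset of $\mathbb R^N$ on which the coefficients are $C^\infty$, $\sigma$ is invertible and $\gamma\ne0$. Then, for every $k\ge2$, the four errors in Theorem 3 are $O_P(\delta^{k/(2k+2)})$.*

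Neither $N$ nor the coefficients enter the estimator. For any $\varepsilon>0$, a large enough $k$ gives $\hat\rho-\bar\rho=O_P(n^{-1/2+\varepsilon})$ without noise, and $O_P(n^{-1/4+\varepsilon})$ with fixed noise. By Proposition 1 this applies to model (1) for every $\lambda$. The same VIX whose correlation with returns can be anything therefore yields $\rho$ at almost the rate of integrated volatility.

## 5 Optimality of the Rates

**Theorem 4.** *Let $d\ge2$, let $W$ have dimension at least $d+1$, and let the noise be $\mathcal N(0,\sigma_\epsilon^2\mathrm{Id})$ with $0\le\sigma_\epsilon\le1$. If the constants $K_p$ are large enough, there is $c_*>0$ such that the following hold for all large $n$ and every estimator $T_n$.*

*(i) For every $\eta\in[0,1]$, over the models satisfying Assumptions 1 and 2($\eta$),*

$$
\sup E|T_n-L|\ge c_*\big(\delta^{1/3}+\eta^{1/2}\delta^{1/4}\big).
$$

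*(ii) For fixed $k\ge2$, over the models satisfying Assumptions 1, 2(0), 3($k$) and $1/|\gamma_t|=O(1)$,*

$$
\sup E|T_n-L|\ge c_*\delta^{k/(2k+2)},\qquad \sup E|T_n-\bar\rho|\ge c_*\delta^{k/(2k+2)} .
$$

These bounds match Theorems 2 and 3 for $L$ and $\bar\rho$. In particular, the minimax error for $L$ is of smaller order than $\delta^{1/4}$ if and only if $\eta\to0$. The suprema range over all auxiliary series allowed by the assumptions, and these need not be option prices.

## 6 Conclusions

A volatility index with an unknown risk premium is not a valid proxy for volatility, but it can be a valid regressor. Its value is governed by the size of the volatility shocks that the observed series fail to hedge. When there are none, the leverage correlation can be measured faster than the known rates from prices alone. In smooth models it can be measured almost as fast as integrated volatility.

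Our results concern rates. We have not derived a central limit theorem or studied finite samples, and the constants may grow quickly with $k$. We assume synchronous observations and no redundant series. Jumps and rough volatility are outside the model.

# Appendix

## A Preliminary Results

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noise up to time $t$. Then $W$ is a Brownian motion for this filtration too. Assumption 1 is in force in this section, and $\sqrt\delta\lesssim h\lesssim\delta^{\varkappa}$ for a fixed $\varkappa>0$. We use the Hölder and Burkholder inequalities without comment. In particular, an average of $M$ martingale differences of size $O(x)$ is $O(x/\sqrt M)$.

Fix a block. Put $\phi(t)=(h^{-|\alpha|/2}J_\alpha(u,t))_{|\alpha|\le k}$. Let $\phi^\circ(t)$ be the same vector with $Z$ replaced by $\sigma_u(W-W_u)$.

### A.1 Cells and Regressors

Write $U_i=\int g_i\,dZ+e_i$ and $U'_i=\int g_i'\,dZ+e'_i$. The functions $g_i,g'_i$ are averages of indicators of subintervals of cell $i$. Computing their overlaps gives

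$$
\int g_ig_i'\,dt=\frac1{m^2n}\sum_{l,l'=1}^m\big(2m-|2(l-l')-1|\big)=\omega\asymp\delta .
$$

The noise terms $e_i,e'_i$ are independent, centered and $O(\sigma_\epsilon/\sqrt m)=O(\sqrt\delta)$. Let $\xi_i(\sigma)$ be the symmetric part of

$$
\omega^{-1}\Big(\sigma\!\int g_i\,dW+e_i\Big)\Big(\sigma\!\int g'_i\,dW+e'_i\Big)^{\!\top}-\sigma\sigma^\top .
$$

Then $\xi_i=\xi_i(\sigma_{t_{i-1}})$ and $\xi_i^\circ=\xi_i(\sigma_u)$ are $O(1)$ martingale differences. Since $\int g_i\,dZ=\sigma_{t_{i-1}}\int g_i\,dW+O(\delta)$, and likewise for $g_i'$,

$$
\hat c_i=c_{t_{i-1}}+\xi_i+O(\sqrt\delta),\qquad \xi_i-\xi_i^\circ=O(\sqrt h). \tag{3}
$$

**Lemma 1.** *The vector $\hat\phi(i)$ is $\mathcal G_{t_{i-1}}$-measurable. For $t$ in the block with $|t-t_i|\le3\delta$,*

$$
\phi(t)=O(1),\qquad \hat\phi(i)-\phi(t)=O(\sqrt{\delta/h}),\qquad \hat\phi(i)-\phi^\circ(t)=O(\sqrt h).
$$

*Proof.* Measurability follows from (2). With the convention used there,

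$$
J_{\alpha j}=\int J_\alpha\,dZ^j+\tfrac12\int J_{\alpha'}c^{j'j}dt .
$$

Induction on the word gives $\phi(t)=O(1)$, $\phi(t)-\phi(v)=O(\sqrt{|t-v|/h})$ and $\phi(t)-\phi^\circ(t)=O(\sqrt h)$. As $\delta/h\lesssim h$, it remains to prove by induction that

$$
\hat J_\alpha(i)-J_\alpha(u,t)=O\big(\sqrt\delta\,h^{(|\alpha|-1)/2}\big).
$$

Put $H_l=\hat J_\alpha(l-1)$, which is $\mathcal G_{t_{l-2}}$-measurable. For $j\ge1$,

$$
\bar Z^j_l-\bar Z^j_{l-1}=\int f_l\,dZ^j+\bar e_l-\bar e_{l-1},
$$

where $\bar e_l=O(\sqrt\delta)$ is the mean noise in cell $l$ and $f_l\ge0$ is supported in $(t_{l-2},t_l]$. The sum $\sum_{l=2}^{i-1}f_l$ is at most one, and it equals one on $(t_1,t_{i-2}]$.

On that interval the adapted integrand $\sum_lH_lf_l$ differs from $J_\alpha$ by $O(\sqrt\delta h^{(|\alpha|-1)/2})$. On the boundedly many remaining cells, both are $O(h^{|\alpha|/2})$. Their integrals therefore differ by $O(\sqrt\delta h^{|\alpha|/2})$.

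For $i\ge3$, summation by parts turns the noise contribution into

$$
H_{i-1}\bar e_{i-1}-H_2\bar e_1-\sum_{l=2}^{i-2}(H_{l+1}-H_l)\bar e_l .
$$

The summands are martingale differences of size $O(\delta h^{(|\alpha|-1)/2})$. So this expression is also $O(\sqrt\delta h^{|\alpha|/2})$, as required.

For $j=0$, the Riemann sum has error $O(\sqrt\delta h^{(|\alpha|+1)/2})$. By (3) and the induction hypothesis, the second sum in (2) differs from $\frac12\int J_{\alpha'}c^{j'j}dt$ by $O(\sqrt\delta h^{(|\alpha'|+1)/2})$. Both orders are the required ones. ∎

### A.2 The Design Matrix

Put $G=h^{-1}\int_u^{u+h}\phi^\circ\phi^{\circ\top}dt$. The first claim below is a weak form of an estimate of Kusuoka and Stroock (1985). We include a proof.

**Lemma 2.** *We have $G^{-1}=O(1)$ and $(\hat G+\delta\,\mathrm{Id})^{-1}=G^{-1}+O(\sqrt h)$.*

*Proof.* Write $\sigma_u(W-W_u)=c_u^{1/2}W^*$, with $W^*$ a standard $d$-dimensional Brownian motion. The iterated integrals of the two processes are related by tensor powers of $c_u^{\pm1/2}$, which are $O(1)$. By scaling, it suffices to treat $W^*$ on $[0,1]$.

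First, the functions $J_\alpha(0,\cdot)$ are almost surely linearly independent. Fix a path on which their covariations with $W^*$ are limits along one sequence of partitions, and suppose $\sum x_\alpha J_\alpha\equiv0$. Taking the covariation with $W^{*j}$ gives $\sum x_{\alpha j}J_\alpha\equiv0$. By induction on $k$, $x_{\alpha j}=0$ for $j\ge1$. Evaluating at zero and differentiating what is left eliminates the other coefficients. Hence $\det G>0$.

The inequality of Carbery and Wright (2001) states that a nonzero Gaussian polynomial $V$ of degree $D$ satisfies $P(|V|\le x\|V\|_2)\le CDx^{1/D}$ in any dimension. By approximation it applies to $\det G$, which belongs to a finite sum of Wiener chaoses. Since $G=O(1)$, it follows that $P(\|G^{-1}\|>x)\le Cx^{-p_0}$ for some $p_0>0$.

Now split $[0,1]$ into $N$ equal intervals. On the one starting at $v$, Chen's identity reads

$$
J_\alpha(0,t)=\sum_{\alpha=\alpha'\alpha''}J_{\alpha'}(0,v)J_{\alpha''}(v,t).
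$$

This is a unipotent linear transformation $T_v$, so $T_v^{-1}=O(1)$. Keeping only one interval in the integral defining $G$ gives

$$
\|G^{-1}\|\le C_N\max_v\|T_v^{-1}\|^2\,\min_v\|G_v^{-1}\|,
$$

where the $G_v$ are $N$ independent copies of $G$. The minimum has all moments of order below $Np_0$. Since $N$ is arbitrary, $G^{-1}=O(1)$.

By Lemma 1, $\hat G-G=O(\sqrt h)$. The event $\|\hat G-G\|\,\|G^{-1}\|>1/2$ thus has probability at most $C_ph^p$ for every $p$. The norm of $(\hat G+\delta\,\mathrm{Id})^{-1}$ is at most $1/\delta$ on this event and at most $2\|G^{-1}\|$ off it. It is therefore $O(1)$, and the resolvent identity completes the proof. ∎

### A.3 Regression and Plug-in Errors

**Lemma 3.** *Let $r\ge\sqrt{\delta/h}$. Suppose that on the block*

$$
\nu_t=\theta^\top\phi(t)+R_t+O(r\sqrt h),
$$

*where $R_t=O(r)$, $\theta_\emptyset=O(1)$, and $\theta_\alpha=O(\sqrt h)$ for $\alpha\neq\emptyset$. Then $\hat\theta-\theta=\Xi+O(r\sqrt h)$, where*

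$$
\Xi=G^{-1}\frac1M\sum_{i=1}^M\phi^\circ(t_{i-1})\big(\xi_i^{\circ11}+R_{t_{i-1}}\big)=O(r).
$$

*Moreover $\hat\nu_t-\nu_t=O(r)$.*

*Proof.* By (3) and Lemma 1,

$$
\hat c_i^{11}=\theta^\top\hat\phi(i)+\xi_i^{11}+R_{t_{i-1}}+O(r\sqrt h).
$$

Substitute this into $\hat\theta$. The ridge term contributes $O(\delta)$.

The variables $\hat\phi(i)\xi_i^{11}-\phi^\circ(t_{i-1})\xi_i^{\circ11}$ are martingale differences of size $O(\sqrt h)$, so their average is $O(\sqrt\delta)$. Replacing $\hat\phi$ by $\phi^\circ$ in the term containing $R$ costs $O(r\sqrt h)$. The average in $\Xi$ is $O(M^{-1/2}+r)=O(r)$. By Lemma 2, replacing the inverse by $G^{-1}$ therefore costs $O(r\sqrt h)$ as well. The last claim follows from $\hat\theta-\theta=O(r)$. ∎

**Lemma 4.** *Let $r\ge\sqrt{\delta/h}$. Suppose that on each block $\hat\beta_t-\beta_t=N_t+O(r)$, where $N_t=O(r/\sqrt h)$ is $\mathcal G_{u+h}$-measurable and $E(N_t\mid\mathcal G_u)=0$. Then $\hat L-L=O(r)$. Also*

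$$
\int F(\tilde c_t,\hat\beta_t)dt-\int_0^1F(c_t,\beta_t)dt=O(r+r^2/h)
$$

*for $F=F_\Gamma$, for every $F\in C_b^2$, and for $F=F_\rho$ when $\zeta=0$ and $1/|\gamma_t|=O(1)$.*

*Proof.* Put $x_t=(c_t,\beta_t)$. Then $x_t-x_v=O(\sqrt{|t-v|})$, and (3) gives $\tilde c_t-c_t=O(\delta^{1/4})$. Taylor's formula yields

$$
F(\tilde c_t,\hat\beta_t)-F(x_t)=\partial_cF(x_t)(\tilde c_t-c_t)+\partial_\beta F(x_t)(\hat\beta_t-\beta_t)+O\Big(\sqrt\delta+\frac{\delta^{1/4}r}{\sqrt h}+\frac{r^2}h\Big).
$$

The first two remainder terms are $O(r)$. The third is absent for the bilinear function $F_L$.

The function $F_\rho$ is smooth, with $O(1)$ derivatives, on a ball around $x_t$ whose inverse radius is $O(1)$. Outside that ball, the quadratic remainder bound follows from $|F_\rho|\le1$. The same division into two cases gives $\nabla F_\rho(x_t)-\nabla F_\rho(x_v)=O(\sqrt{|t-v|})$, a bound that is immediate for the other functions.

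Freeze $\partial_cF$ at the start of each window, at a total cost of $O(\sqrt\delta)$. By (3), the integral of the first term is then a martingale sum $\delta\sum_i\partial_cF\,\xi_i$ plus $O(\sqrt\delta)$. It is therefore $O(\sqrt\delta)$.

Freeze $\partial_\beta F$ at the start of each block, at a total cost of $O(r)$. Up to $O(r)$, there remain about $1/h$ martingale differences $\partial_\beta F(x_u)\int N_tdt$. Each is $O(r\sqrt h)$, so their sum is $O(r)$. The discarded last cell contributes $O(\delta)$. ∎

### A.4 Taylor Expansions

**Lemma 5.** *Let $0<\ell\le1$. Suppose continuous semimartingales $V_\alpha=O(\ell^{-|\alpha|/2})$, indexed by all words, satisfy $dV_\alpha=\sum_{j=0}^dV_{j\alpha}\circ dZ^j$. Then, for every $k$,*

$$
V_\emptyset(t)=\sum_{|\alpha|\le k}V_\alpha(u)J_\alpha(u,t)+O\Big(\big((t-u)/\ell\big)^{(k+1)/2}\Big).
$$

*Proof.* For $t-u>\ell$, bound each term separately. For $t-u\le\ell$, substitute the equations repeatedly into one another. The remainder is a finite sum of iterated integrals over words $\alpha$ of weight $k+1$ or $k+2$, with innermost integrand $V_\alpha$. After conversion to Itô integrals, each term is $O(((t-u)/\ell)^{w/2})$ with $w=|\alpha|$ or $w=|\alpha|+1$. ∎

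## B Proofs of the Theorems

### B.1 Proof of Theorem 1 and Proposition 1

Choose the unit of time so that $\tau=1$, and put $q=\nu/I$. If $I$ is to be the squared VIX, its drift must be $E_t^Q\nu_{t+1}-\nu_t$. We solve a fixed point problem for $y_t=E_t^Q\nu_{t+1}/I_t$.

**A family of pricing measures.** Let $y$ be progressively measurable with values in $[0,2]$, and let $\kappa$ be large. By nondegeneracy, a unique Girsanov kernel gives $S$, $I$ and $q$ the respective drifts

$$
0,\qquad I(y-q),\qquad \kappa(1-q^3)-q\,(g_1-g_2)\cdot g_2 .
$$

The kernel is affine in $y$ with bounded slope. Denote the resulting measure by $Q$. Let $\tilde Q$ be its tilt by the stochastic exponential of $\int g_2\,dW^Q$. Under $\tilde Q$,

$$
dq=\kappa(1-q^3)dt+q(g_1-g_2)d\tilde W .
$$

To justify these changes of measure, stop when $q$ leaves $[1/N,N]$. Under the stopped version of $\tilde Q$, the drift of $q+1/q$ is at most $C(q+1/q)$. The probability of stopping thus tends to zero as $N\to\infty$. So the density of $\tilde Q$ is a true, strictly positive martingale. Since $g_2$ is bounded, the same holds for $Q$. Likewise, all positive moments of $q$ are finite under $\tilde Q$.

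Below, constants do not depend on $\kappa$ or $y$. Put $w(s)=\tilde E_t(q_{t+s}-1)^2$. Itô's formula and $2(1+q+q^2)\ge1+(q-1)^2$ give

$$
w'\le-\kappa w^2-\kappa w/2+C .
$$

Comparison with $(s^{-1}+2C)/\kappa$ shows that $w(s)\le C'/(\kappa s)$ for $0<s\le1$, whatever the value of $q_t$.

For $t<s\le t+1$,

$$
E^Q_t\nu_s=I_t\,\tilde E_tD_{t,s},\qquad D_{t,s}=q_s\exp\int_t^s(y-q)dv .
$$

The exponent is at most 2. The bound on $w$ therefore gives

$$
\tilde E_t\Big|D_{t,s}-\exp\int_t^s(y-1)dv\Big|\le\frac{C}{\sqrt{\kappa(s-t)}} . \tag{4}
$$

**Matching at time $T$.** On $(T,T+1]$ take either $y=1+C_1/\sqrt\kappa$ or $y=1-C_1/\sqrt\kappa$. The resulting measures $Q^+$ and $Q^-$ agree on $\mathcal F_T$. By (4), for a large constant $C_1$ and all large $\kappa$,

$$
I_T^{Q^-}<I_T<I_T^{Q^+}.
$$

Choose $\mathcal F_T$-measurable weights $p^\pm>0$ with $p^++p^-=1$ and $p^+I_T^{Q^+}+p^-I_T^{Q^-}=I_T$. They do not depend on the values of $y$ on $[0,T]$. Mixing the two densities with these weights gives a pricing measure $Q^y$ with $I_T^{Q^y}=I_T$.

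**The fixed point.** For $t\le T$, take a progressively measurable version of

$$
(\mathcal Ty)_t=\frac{E_t^{Q^y}\nu_{t+1}}{I_t}=\sum_\pm\tilde E_t^\pm\big(p^\pm D_{t,t+1}\big).
$$

By (4),

$$
|(\mathcal Ty)_t-1|\le C_2\Big(\kappa^{-1/2}+\int_t^T\|y_v-1\|_\infty dv\Big).
$$

Take $\kappa$ so large that $C_2\kappa^{-1/2}e^{C_2T}\le1$. Then $\mathcal T$ preserves the set of processes with $|y_t-1|\le C_2\kappa^{-1/2}e^{C_2(T-t)}$.

For two such processes $y$ and $y'$, the Girsanov kernels differ by at most $C|y-y'|$. Their likelihood ratio from time $t$ onward therefore has conditional variance at most $C\int_t^T\|y_v-y'_v\|^2_\infty dv$. The two values of $D_{t,t+1}$ differ by at most $Cq_{t+1}\int_t^T|y-y'|dv$, and $\tilde E_tq_{t+1}^2\le C$. Hence

$$
\|(\mathcal Ty)_t-(\mathcal Ty')_t\|_\infty^2\le C\int_t^T\|y_v-y'_v\|_\infty^2dv .
$$

Picard iteration from $y=1$ converges to a fixed point $y$. Let $Q=Q^y$.

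On $[0,T]$, $I$ is dominated by a constant times a stochastic exponential with bounded integrand, so its martingale part is a true martingale. Therefore

$$
I^Q_t-E^Q_tI_T^Q=E_t^Q\int_t^T(\nu_v-\nu_{v+1})dv=E_t^Q\int_t^T(\nu_v-y_vI_v)dv=I_t-E_t^QI_T .
$$

Since $I^Q_T=I_T$, Theorem 1 follows. ∎

**Proposition 1.** The density of $Q_\lambda$ is a true martingale because $Y$ is independent of $W$. The linear system for $(\log\nu,Y)$ gives

$$
E_t^{Q_\lambda}\nu_{t+s}=\exp\Big\{e^{-\kappa s}(\log\nu_t+\lambda sY_t)+\frac12\int_0^se^{-2\kappa v}(\gamma_0^2+2\gamma_0\rho\lambda v+\lambda^2v^2)dv\Big\}.
$$

The martingale part of $dI^{Q_\lambda}$ is thus a positive multiple of

$$
(\gamma_0\rho+\lambda\bar s_t)\,dB+\gamma_0\sqrt{1-\rho^2}\,dW ,
$$

where $\bar s_t$ is the mean of $s\in[0,\tau]$ with weights $e^{-\kappa s}E_t^{Q_\lambda}\nu_{t+s}$. Smoothness and invertibility follow.

As $|\lambda|\to\infty$, the term in $\lambda^2$ dominates the exponent. It increases strictly in $s$, so $\bar s_t\to\tau$. The correlation is therefore continuous in $\lambda$, with limits $\pm1$. Dominated convergence and the intermediate value theorem complete the proof. ∎

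### B.2 Proof of Theorem 2 and Corollary 1

Put $r=\sqrt{\delta/h}+\eta\sqrt h+h$. On a block,

$$
\nu_t-\nu_u-\beta_u^\top(Z_t-Z_u)=\int_u^t(a_v-\beta_u^\top b_v)dv+\int_u^t(\gamma_v-\beta_u^\top\sigma_v)dW_v .
$$

By Assumption 2, the right side equals $R_t+O(h^{3/2})$, where

$$
R_t=\zeta_u(W_t-W_u)+R^{(2)}_t .
$$

Here $R^{(2)}_t=O(h)$ is a linear combination of $t-u$ and double Itô integrals of $W-W_u$, with $\mathcal F_u$-measurable coefficients. Lemma 3 applies with $\theta=(\nu_u,\sqrt h\,\beta_u)$.

Expanding $\beta=c^{-1}\sigma\gamma^\top$ gives $\beta_t-\beta_u=\beta'_u(W_t-W_u)+O(h)$, with $\beta'_u=O(1)$ measurable at time $u$. Hence $\hat\beta_t-\beta_t=N_t+O(r)$, where

$$
N_t=h^{-1/2}(\Xi_j)_{j=1}^d-\beta'_u(W_t-W_u)=O(r/\sqrt h).
$$

We check that $E(N_t\mid\mathcal G_u)=0$. Given $\mathcal G_u$, the process $\zeta_u(W-W_u)$ is centered and independent of $\sigma_u(W-W_u)$, which determines $G$ and $\phi^\circ$. Its contribution to $\Xi$ has mean zero.

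For the other contributions, first integrate out the noise in the block, and then reverse the sign of $W-W_u$. Both $E(\xi_i^\circ\mid\mathcal G_u,W)$ and $R^{(2)}$ are unchanged, whereas

$$
\phi^\circ\mapsto\Pi\phi^\circ,\qquad G\mapsto\Pi G\Pi,\qquad \Pi=\mathrm{diag}\big((-1)^{|\alpha|}\big). \tag{5}
$$

These contributions to $\Xi_j$ are thus odd, and have mean zero.

Lemma 4 now gives $\hat L-L=O(r)$ whenever $\sqrt\delta\lesssim h\lesssim\delta^{1/3}$. With the stated $h$, $r\asymp\delta^{1/3}+\eta^{1/2}\delta^{1/4}$.

If $\eta=0$, then $r\asymp h$, so $r^2/h\asymp r$. In that case $\Gamma=\int F_\Gamma(c,\beta)dt$ and $\bar\rho=\int F_\rho(c,\beta)dt$. Lemmas 3 and 4 give the remaining claims. ∎

**Corollary 1.** Let $h_*$ be the largest grid point not exceeding $\min\{\delta^{1/3},\sqrt\delta/\eta\}$. For $h\le h_*$ we have $r\le3\sqrt{\delta/h}$. By Chebyshev's inequality and a union bound, with probability at least $1-C/\log n$,

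$$
|\hat L_h-L|\le\tfrac12\sqrt{\delta/h}\,\log n\quad\text{for all grid points }h\le h_* .
$$

On this event $\hat h\ge h_*$, and so $|\hat L_{\hat h}-L|\le\frac32\sqrt{\delta/h_*}\log n$. This is the argument of Lepskii (1991). ∎

### B.3 Proof of Theorem 3 and Corollary 2

Put $r=\sqrt{\delta/h}\asymp h^{k/2}$. Lemma 3 applies with $R=0$ and $\theta_\alpha=h^{|\alpha|/2}\nu_\alpha(u)$. By Lemma 1 and the expansion of $\beta$,

$$
h^{-1/2}\sum_{|\alpha|\le k-1}\theta_{\alpha j}\hat\phi_\alpha(i)=\beta^j_t+O\big(h^{k/2}+\sqrt\delta\big).
$$

Consequently $\hat\beta_t-\beta_t=N_t+O(r)$, where

$$
N^j_t=h^{-1/2}\sum_{|\alpha|\le k-1}\Xi_{\alpha j}\,\phi_\alpha^\circ(t)=O(r/\sqrt h).
$$

Integrate out the noise and apply (5). Each summand is multiplied by $(-1)^{|\alpha|+1}(-1)^{|\alpha|}=-1$. Thus $E(N_t\mid\mathcal G_u)=0$. Since $k\ge2$, we have $r^2/h\lesssim r$. Lemmas 3 and 4 prove the theorem. ∎

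**Corollary 2.** In (i), put $D_j=A_j\cdot\nabla$ and $\nu_\alpha=D_{\alpha_1}\cdots D_{\alpha_l}f(Y)$. The Stratonovich chain rule gives $\zeta=0$ and $\beta^j=\nu_j$. Apply Lemma 5, with $\ell=1$, to $\nu$ and to each $\nu_j$.

In (ii), fix a compact subset $\mathcal K$ of the state space containing $Y_0$. Multiply $\mu$ and $\Sigma$ by a smooth function with compact support in the state space, equal to one near $\mathcal K$. Leave $b$ and $\sigma$ unchanged. The new model agrees with the old one until $Y$ leaves $\mathcal K$. Its state remains in a compact set, so Assumption 1 holds.

In Stratonovich form, $dW$ equals $\sigma(Y)^{-1}\circ dZ$ plus a smooth function of $Y$ times $dt$. Part (i) and Theorem 3 therefore apply to $L$, $\Gamma$ and $\nu$.

For $\bar\rho$, replace $F_\rho$ by a function in $C_b^2$ that agrees with it near $\{(c(y),\beta(y)):y\in\mathcal K\}$. The errors of $\tilde c$ and $\hat\beta$ are bounded by a positive power of $\delta$ in every $L^p$. By a union bound over the cells and path continuity, they tend to zero uniformly in probability. If $Y$ stays in $\mathcal K$, the replacement thus changes neither the target nor, outside an event of vanishing probability, the estimator. Lemma 4 gives the rate. Finally, let $\mathcal K$ increase to the state space. ∎

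### B.4 Proof of Theorem 4

We perturb volatility by a small, quickly reverting process, as in Liu (2026), and condition on the volatility drivers, as in Hoffmann (2002). The perturbation is generated by a transformation of the price, which makes the sampled likelihood explicit.

**The two models.** Under $P_0$, let $W$ be a Brownian motion and put

$$
s_t=W^2_t+\eta W_t^{d+1},\qquad H_t=\int_0^te^{s_v}dW_v^1,\qquad Z^j=W^j\quad(2\le j\le d).
$$

The null model has $X=H$. It satisfies Assumptions 1 and 2($\eta$) and $1/|\gamma_t|=O(1)$. If $\eta=0$, it also satisfies Assumption 3($k$), by Lemma 5. Its targets are $L=\bar\rho=0$.

Let $\delta_*=1/n$ if $\sigma_\epsilon<n^{-1/2}$, and $\delta_*=\delta$ otherwise. Then $\delta_*\asymp\delta$. Let $h$ be a multiple of $\delta_*$. Take a smooth function $\Psi$ on $[0,1]$ that equals 0 near 0 and 1 near 1. With $H_{-h}=0$, define the smooth adapted path

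$$
\bar H_t=H_{u-h}+\Psi\Big(\frac{t-u}h\Big)(H_u-H_{u-h}),\qquad t\in[u,u+h],\quad u=0,h,2h,\dots
$$

Then $H-\bar H=O(\sqrt h)$, and the time derivatives satisfy $\bar H^{(l)}=O(h^{1/2-l})$ for $l\ge1$.

For $f=\tanh$ and a small $\vartheta>0$, the alternative price is

$$
X^*_t=\Phi(H_t,\bar H_t),\qquad \Phi(x,y)=y+\int_y^xe^{\vartheta(f(z)-f(y))}dz .
$$

Its volatility and drift are

$$
\sqrt{\nu^*}=e^{s+\vartheta(f(H)-f(\bar H))},\qquad b^*=\Phi_y\bar H'+\tfrac12\Phi_{xx}e^{2s},
$$

where $\Phi_y=-\vartheta f'(y)\int_y^xe^{\vartheta(f(z)-f(y))}dz$. Therefore

$$
L^*=2\vartheta\int_0^1(\nu^*)^{3/2}f'(H)e^s\,dt,\qquad \bar\rho^*=\int_0^1\frac{\vartheta f'(H)e^s}{\sqrt{1+\eta^2+\vartheta^2f'(H)^2e^{2s}}}\,dt . \tag{6}
$$

**Distance between the observations.** We claim that, under $P_0$, the observation laws generated by $X^*$ and by $H$ are at total variation distance at most

$$
C\vartheta\sqrt{h/\delta}. \tag{7}
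$$

Put $A=X^*-H$. Then $dA=(\Phi_x-1)dH+b^*dt$, with $\Phi_x-1=O(\vartheta\sqrt h)$ and $b^*=O(\vartheta)$. Increments of $A$ over intervals of length at most $\delta_*$ are thus $O(\vartheta\sqrt{h\delta})$.

Condition on $W^2,\dots,W^{d+1}$. Use the grid of mesh $\delta_*$ up to its first point at or after time one. The increments $\Delta_iH$ are independent $\mathcal N(0,v_i)$, and unconditionally $1/v_i=O(1/\delta)$.

The map from the grid values of $H$ to those of $X^*$ is a triangular bijection. Its diagonal derivatives are the values of $\Phi_x$, which we denote by $1+\chi_i$. For small $\vartheta$, $|\chi_i|\le1/2$. The change of variables formula gives the relative entropy of the two grid laws as

$$
\sum_iE\Big\{\frac{\Delta_iH\,\Delta_iA}{v_i}+\frac{(\Delta_iA)^2}{2v_i}-\log(1+\chi_i)\Big\}.
$$

By Gaussian integration by parts, the first term has expectation $E\chi_i$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the sum is at most $C\vartheta^2h/\delta$. If $\delta_*=1/n$, Pinsker's inequality proves (7).

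Otherwise, let $\mathcal L$ interpolate grid values linearly in the clock $\int e^{2s}dt$. The bridge $H-\mathcal LH$ is conditionally independent of the grid values of $H$. The same entropy bound therefore holds between the path laws of $H+\mathcal LA=\mathcal LX^*+(H-\mathcal LH)$ and $H$.

Finally, $X^*-(H+\mathcal LA)=A-\mathcal LA=O(\vartheta\sqrt{h\delta})$. By convexity, the relative entropy between the noisy observations of these two processes is at most

$$
Cn\vartheta^2h\delta/\sigma_\epsilon^2\le C'\vartheta^2h/\delta ,
$$

because $\delta^2\asymp\sigma_\epsilon^2/n$. Pinsker's inequality and the triangle inequality prove (7).

**The spanned case.** Take $\eta=0$, $h\asymp\delta^{1/(k+1)}$ and $\vartheta=c_0h^{k/2}$. Then (7) is at most $Cc_0$. We verify the assumptions for $X^*$ under $P_0$.

Let $\mathcal P$ denote the polynomials of bounded degree in

$$
e^{\pm s},\qquad (H-\bar H)/\sqrt h,\qquad h^{l-1/2}\bar H^{(l)}\quad(l\ge1),
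$$

whose coefficients are smooth functions of $(H,\bar H)$, bounded together with all their derivatives uniformly in $n$. Members of $\mathcal P$ are $O(1)$. Their diffusion coefficients lie in $h^{-1/2}\mathcal P$ and their drifts in $h^{-1}\mathcal P$.

Their increments are therefore $O(\sqrt{(t-u)/h})$, and they have the expansion in Assumption 2 with remainder $O((t-u)/h)$. This follows from Itô's formula when $t-u\le h$, and by bounding terms separately otherwise.

Factoring out $H-\bar H$ shows that $\sqrt{\nu^*}-e^s$ and $\nu^*-e^{2s}$ lie in $\vartheta\sqrt h\,\mathcal P$. The perturbations of $b$ and $\gamma$ lie in $\vartheta\mathcal P$, and that of $a$ lies in $\vartheta h^{-1/2}\mathcal P$. As $\vartheta\le h$, Assumptions 1 and 2(0) hold. Also $|\gamma^*|\ge2\nu^*$, so $1/|\gamma^*|=O(1)$.

With $Z^1=X^*$, the Stratonovich chain rule gives $dV=\sum_{j=0}^2D_jV\circ dZ^j$ for $V\in\mathcal P$, where

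$$
D_1=\Phi_x^{-1}\partial_H,\qquad D_2=\partial_s,\qquad D_0=\partial_t-\Phi_y\bar H'D_1 .
$$

Here $\partial_t$ acts through $\bar H$ and its derivatives. The operators $\sqrt hD_1$, $\sqrt hD_2$ and $hD_0$ preserve $\mathcal P$, so Lemma 5 applies to $\mathcal P$ with $\ell=h$.

The perturbation of $\nu$ carries the factor $\vartheta\sqrt h\le h^{(k+1)/2}$. That of $\beta^j=D_j\nu$ carries the factor $\vartheta\le h^{k/2}$. Adding their expansions to those of $e^{2s}$ and its derivatives gives Assumption 3($k$).

**The unspanned case.** If $\eta\le\delta^{1/6}$, the preceding models with $k=2$ suffice for (i). Otherwise take $h\asymp\sqrt\delta/\eta$ and

$$
\vartheta=c_0\eta\sqrt h\asymp c_0\eta^{1/2}\delta^{1/4}.
$$

Again (7) is at most $Cc_0$. The drift of $\nu^*$ is now too irregular, and we remove it through the unobserved shock.

Let $P_1$ be the measure under which

$$
\check W=W^{d+1}-\vartheta f(\bar H)/\eta
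$$

and the other coordinates of $W$ form a Brownian motion. On each block the Girsanov kernel is known at the start of the block, so the density is a true martingale. The alternative model is $X^*$ under $P_1$.

Since $s=W^2+\eta\check W+\vartheta f(\bar H)$ and $f$ is bounded, the moment bounds for $\mathcal P$ persist. The relative entropy of $P_1$ with respect to $P_0$ is

$$
\frac{\vartheta^2}{2\eta^2}E_1\int_0^1\big(f'(\bar H)\bar H'\big)^2dt\le\frac{C\vartheta^2}{\eta^2h}=Cc_0^2 .
$$

The two observation laws thus remain within $Cc_0$ in total variation.

Now $\sqrt{\nu^*}=\exp\{W^2+\eta\check W+\vartheta f(H)\}$. The coefficients $\sigma^*,\gamma^*,a^*$ are smooth functions of $(W^2,\check W,H,s)$ with $O(1)$ derivatives. The drift of $s$ is $O(\vartheta/\sqrt h)=O(1)$. Moreover $b^*\in\vartheta\mathcal P$ has increments $O(\sqrt{t-u})$, and $|\zeta^*|=2\eta\nu^*$. Assumptions 1 and 2($\eta$) follow.

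**Conclusion.** Choose $c_0$ so that the total variation distance is at most $1/4$. In both cases $\sup_t|s_t|$ and $\sup_t|H_t|$ are uniformly tight. By (6), there is $c_1>0$ such that both $L^*$ and $\bar\rho^*$ exceed $2c_1\vartheta$ with probability at least $3/4$.

Both targets vanish under the null. Considering the event $\{T_n\ge c_1\vartheta\}$ shows that the probabilities of an error of at least $c_1\vartheta$ in the two models sum to at least $1/2$. The expected absolute error is therefore at least $c_1\vartheta/4$ in one of them. ∎
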